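\documentclass[11pt,a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fdan}{f^\delta_{\alpha,N}}
\newcommand{\rdan}{r^\delta_{\alpha,N}}
\newcommand{\gdan}{\mathbf{g}^\delta_N}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Abu}{A_{\mathbf{u}}}
\newcommand{\calR}{\mathscr{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A short proof of the convergence rates for convex regularization\\
in statistical inverse learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
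\maketitle

\begin{abstract}
Bubba, Burger, Helin and Ratti obtained convergence rates, in the expected symmetric Bregman distance, for Tikhonov regularization of a randomly sampled linear inverse problem with the penalty $\frac1p\norm{f}_X^p$, $1<p\le 2$. We give a short, self-contained proof of their error bound and of their rates. The error is bounded by a Taylor remainder of the conjugate penalty, and the rates follow by Jensen's inequality. No a priori bound on the regularized solution, Xu--Roach inequality or optimization of auxiliary parameters is needed. The same Taylor estimate gives the rates for Besov penalties under weaker assumptions. Like the original proof, ours requires $X$ to be $2$-convex. This hypothesis is left implicit in the original statements, and we show that they are false without it.
\end{abstract}

\section{Introduction}

In statistical inverse learning, an unknown is recovered from indirect, noisy measurements taken at randomly drawn points. For spectral regularization in Hilbert spaces, minimax optimal rates were found by Blanchard and M\"ucke \cite{BM}. Bubba, Burger, Helin and Ratti \cite{BBHR} treated convex $p$-homogeneous penalties on Banach spaces, where no spectral calculus is available. The purpose of this paper is to prove their main results by a simpler argument.

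Let $A$ be a linear operator that maps a separable Banach space $X$ to functions on a set $U\subset\R^d$ with values in a Hilbert space $V$. The data are
\begin{equation}
\label{eq:observation}
g_i^\delta=(Af^\dagger)(u_i)+\delta\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the design points $u_i$ and the noise variables $\epsilon_i$ are random. The ground truth $f^\dagger$ is estimated by
\begin{equation}
\label{eq:min}
\fdan\in\argmin_{f\in X}\left\{\frac1{2N}\sum_{i=1}^N\norm{(Af)(u_i)-g_i^\delta}_V^2+\alpha R(f)\right\}.
\end{equation}
For $R(f)=\frac1p\norm f_X^p$, the main result of \cite{BBHR} consists of a deterministic error bound (theorem 4.3 there) and the rates $(\delta^2/N)^{1/3}$ and $\delta$ deduced from it (theorems 4.11 and 4.12 there).

The proof in \cite{BBHR} applies the Fenchel--Young inequality to $R$ at the point $\fdan-f^\dagger$. This creates the term $R(\fdan-f^\dagger)$, which is compared with the Bregman distance through the Xu--Roach inequality \cite{XR}. The comparison involves $R(\fdan)$, so a priori bounds are required. It also leaves two free parameters, which are optimized at the end. We apply the Fenchel--Young inequality at $\fdan$ instead, and expand the conjugate $R^\star$ around a subgradient at $f^\dagger$. The regularized solution then cancels from the bound, and none of these steps arises.

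The results are the following.
\begin{itemize}
\item In proposition \ref{prop:dual} we bound the error by a Taylor remainder of $R^\star$, for any convex $R$. In lemma \ref{lem:taylor} we estimate this remainder directly from the definition of $2$-convexity. These are the two ingredients of the proof.
\item We deduce \cite[Thm.~4.3]{BBHR} in corollary \ref{cor:param}, and \cite[Thms.~4.11 and 4.12]{BBHR} in theorems \ref{thm:standard} and \ref{thm:alternative}. The noise regimes and the dependence on the constants in the hypotheses are unchanged.
\item In section \ref{sec:conc} we use lemma \ref{lem:taylor} a second time to obtain the Besov rates of \cite[Cor.~5.6]{BBHR}. The summability condition on the wavelet basis imposed there is not needed, and one finite moment of the noise suffices.
\end{itemize}

One hypothesis needs comment. The statements in \cite{BBHR} do not mention the geometry of $X$, but the form of the Xu--Roach inequality used in their proof holds only if $X$ is $2$-convex (lemma \ref{lem:necessary}), with a constant that depends on the modulus of convexity. We state this hypothesis explicitly. It cannot be omitted, because all three theorems fail for $X=\ell^4$ (proposition \ref{prop:counter}). As in \cite{BBHR}, the rates are upper bounds, and minimax optimality is not claimed.

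Each of our tools has antecedents. Bregman error estimates go back to Burger and Osher \cite{BO}, and we test the optimality condition in the same way as \cite{BHK,BBHR}. Bregman distances of the conjugate penalty appear in deterministic regularization theory in the work of Flemming \cite{Flemming}, who relates approximate source conditions to variational inequalities by Fenchel duality, and of Grasmair \cite{Grasmair}. In learning theory, the Fenchel--Young inequality is combined with smoothness of the conjugate in \cite{KST}. Lemma \ref{lem:taylor} is a known estimate, dual to the Xu--Roach inequality. Its proof below joins the duality argument of Lindenstrauss \cite{Lindenstrauss} to the scalar Taylor expansion with which Sprung \cite{Sprung} simplified \cite{XR}. Lemma \ref{lem:moment} is also classical, and so is its proof by smoothness; see \cite{DGVW,Pinelis}. Our contribution is the route from these tools to the theorems of \cite{BBHR}.

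Among later works, \cite{BR} adapts the original chain of estimates to shearlets and constraints, \cite{BHLR} treats space-time priors, and \cite[Sec.~3.4]{AHM} surveys the results. Rates for $\ell^1$ penalties are derived in \cite{RBHR}. Rates in Banach spaces for bounded observations, under an assumed decay of the approximation error, are given in \cite{JR}. We are not aware of an earlier simplification of the proof in \cite{BBHR}.

Section \ref{sec:prelim} fixes the setting. The proof of the main result occupies sections \ref{sec:bounds} and \ref{sec:phomog}. Section \ref{sec:conc} verifies its hypotheses under a source condition, and section \ref{sec:example} contains the example in $\ell^4$.

\section{Preliminaries}
\label{sec:prelim}

All spaces are real, and we omit the subscript of a norm when the space is clear. Throughout, $1<p\le2$ and $q=p/(p-1)\ge2$. Unless stated otherwise, $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $p$, on the constant $K$ of assumption \ref{ass:convex}, and on the constants implicit in the choice of $\alpha$. We write $a\simeq b$ when $a\lesssim b\lesssim a$. Constants in $O(\cdot)$ may depend on every quantity that is fixed as $N\to\infty$.

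\subsection{Sampling operator}

The points $\bu=(u_i)_{i=1}^N$ are i.i.d.~with law $\mu$. We put $A_uf=(Af)(u)$ and adopt \cite[Assumption 2.1]{BBHR} throughout.

\begin{assumption}
\label{ass:sampling}
For every $f\in X$, the map $u\mapsto A_uf$ is measurable and $\norm{A_uf}_V\le\norm f_X$ for all $u\in U$.
\end{assumption}

Let $V_N$ be the space $V^N$ with the inner product $\frac1N\sum_i\ip{v_i}{\tilde v_i}_V$. The sampling operator $\Abu:X\to V_N$ and its adjoint are
\[
\Abu f=(A_{u_i}f)_{i=1}^N,\qquad \Abu^*\mathbf v=\frac1N\sum_{i=1}^NA_{u_i}^*v_i .
\]

\subsection{Problem setting}

The model \eqref{eq:observation} reads $\gdan=\Abu f^\dagger+\delta\epsilon_N$, where $\epsilon_N\in V_N$ denotes the whole noise vector. Its entries are independent copies of a variable $\epsilon$, are independent of $\bu$, and satisfy
\begin{equation}
\label{eq:noise}
\E\epsilon=0,\qquad \E\norm\epsilon_V^2\le1 .
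\end{equation}
The Bernstein condition assumed in \cite{BBHR} implies this variance bound, and it also bounds all higher moments.

Let $R:X\to\R\cup\{\infty\}$ be proper and convex, with conjugate $R^\star(r)=\sup_f(\ip rf-R(f))$, and fix $r^\dagger\in\partial R(f^\dagger)$. The optimality condition for \eqref{eq:min} is
\begin{equation}
\label{eq:optimality}
\rdan:=\frac1\alpha\Abu^*(\gdan-\Abu\fdan)\in\partial R(\fdan).
\end{equation}
The error is measured by the symmetric Bregman distance
\[
D_R(\fdan,f^\dagger)=\ip{\rdan-r^\dagger}{\fdan-f^\dagger}.
\]
As in \cite{BBHR}, the smoothness of $f^\dagger$ enters through
\[
\calR(\beta)=\calR(\beta,\bu;f^\dagger)=\inf_{\bar w\in V_N}\left(R^\star(r^\dagger-\Abu^*\bar w)+\frac\beta2\norm{\bar w}_{V_N}^2\right),\qquad\beta>0 .
\]

\section{A dual bound on the Bregman distance}
\label{sec:bounds}

The following bound holds for every realization of the design and the noise.

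\begin{prop}
\label{prop:dual}
Let $\bar w\in V_N$ and $\xi=\Abu^*\bar w-r^\dagger+\frac\delta\alpha\Abu^*\epsilon_N$. Then every minimizer $\fdan$ satisfies
\begin{equation}
\label{eq:dual}
D_R(\fdan,f^\dagger)\le\frac\alpha2\norm{\bar w}^2+R^\star(r^\dagger+2\xi)-R^\star(r^\dagger)-\ip{2\xi}{f^\dagger}.
\end{equation}
\end{prop}

\begin{proof}
Write $f=\fdan$, $h=f-f^\dagger$ and $D=D_R(f,f^\dagger)$. By \eqref{eq:optimality} we have $\rdan-r^\dagger=\xi-\Abu^*(\bar w+\alpha^{-1}\Abu h)$. Pairing with $h$ and completing the square gives
\begin{equation}
\label{eq:upper}
D=\ip\xi h-\ip{\bar w}{\Abu h}-\frac1\alpha\norm{\Abu h}^2\le\ip\xi h+\frac\alpha4\norm{\bar w}^2 .
\end{equation}
Since $\rdan$ and $r^\dagger$ are subgradients at $f$ and $f^\dagger$, we also have
\begin{equation}
\label{eq:lower}
D\ge R(f)-R(f^\dagger)-\ip{r^\dagger}h=R(f)-\ip{r^\dagger}f+R^\star(r^\dagger).
\end{equation}
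The Fenchel--Young inequality $R(f)\ge\ip{r^\dagger+2\xi}f-R^\star(r^\dagger+2\xi)$ turns this into
\[
D\ge\ip{2\xi}f-R^\star(r^\dagger+2\xi)+R^\star(r^\dagger).
\]
Subtract the last inequality from twice \eqref{eq:upper}. The term $\ip{2\xi}f$ cancels and \eqref{eq:dual} remains.
\end{proof}

\section{The $p$-homogeneous regularizer and convergence rates}
\label{sec:phomog}

In the rest of the paper $R(f)=\frac1p\norm f_X^p$. Young's inequality and its equality case give
\[
R^\star(r)=\frac1q\norm r_{X^*}^q,\qquad r\in\partial R(f)\iff\ip rf=\norm f^p=\norm r^q .
\]
In this section and in section \ref{sub:moment} we make the following assumption.

\begin{assumption}
\label{ass:convex}
The space $X$ is $2$-convex: there is $K>0$ such that
\[
\norm{x+y}\le2-\frac1{4K}\norm{x-y}^2\qquad\text{whenever }\norm x=\norm y=1 .
\]
\end{assumption}

Hilbert spaces satisfy this with $K=1$, and $\ell^p$ and $L^p$ with $K=1/(p-1)$ \cite{BCL}. A $2$-convex space is uniformly convex and hence reflexive. The functional in \eqref{eq:min} is continuous, coercive and strictly convex, so it has exactly one minimizer.

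\subsection{General bounds}

We first estimate the Taylor remainder in \eqref{eq:dual}.

\begin{lemma}
\label{lem:taylor}
Let $r\in\partial R(f)$ and $\eta\in X^*$. With $C_0=K+\frac{q-1}2$ we have
\begin{equation}
\label{eq:taylor}
R^\star(r+\eta)-R^\star(r)-\ip\eta f\le C_0\,(\norm r+\norm\eta)^{q-2}\norm\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
The case $r=0$, where $f=0$, is clear. Otherwise, the scaling $(f,r,\eta)\mapsto(t^{q-1}f,tr,t\eta)$ allows us to assume $\ip rf=\norm f=\norm r=1$. Every unit vector $y$ satisfies $\ip ry\le\norm{f+y}-1$. Therefore, by assumption \ref{ass:convex},
\[
\ip{r+\eta}y\le1-\frac{\norm{y-f}^2}{4K}+\ip\eta f+\norm\eta\,\norm{y-f}\le1+\ip\eta f+K\norm\eta^2 .
\]
Thus $s:=\norm{r+\eta}-1$ satisfies $s\le\ip\eta f+K\norm\eta^2$, and clearly $|s|\le\norm\eta$. The claim follows from Taylor's formula in one variable:
\[
R^\star(r+\eta)-R^\star(r)=\frac{(1+s)^q-1}q\le s+\frac{q-1}2(1+|s|)^{q-2}s^2 .\qedhere
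\]
\end{proof}

Given $L\ge R(f^\dagger)$, define
\[
\varphi(t)=t+L^{1-\frac2q}\,t^{\frac2q},\qquad t\ge0 .
\]
This function is increasing and concave, and $\varphi(t)\le2L^{1-2/q}t^{2/q}$ for $t\le L$.

\begin{thm}
\label{thm:bound}
For all $\alpha,\beta,\delta>0$ we have
\begin{align}
D_R(\fdan,f^\dagger)&\lesssim\frac\alpha\beta\calR(\beta)+\varphi(\calR(\beta))+\varphi\left(\frac{\delta^q}{\alpha^q}R^\star(\Abu^*\epsilon_N)\right),\label{eq:bound1}\\
D_R(\fdan,f^\dagger)&\lesssim\frac\alpha\beta\calR(\beta)+\varphi(\calR(\beta))+\frac{\delta^2}\alpha\norm{\epsilon_N}_{V_N}^2 .\label{eq:bound2}
\end{align}
\end{thm}

\begin{proof}
Since $\norm{r^\dagger}^q\le pL$, proposition \ref{prop:dual} and lemma \ref{lem:taylor} give, for every $\bar w$,
\begin{equation}
\label{eq:combined}
D_R(\fdan,f^\dagger)\lesssim\alpha\norm{\bar w}^2+L^{1-\frac2q}\norm\xi^2+\norm\xi^q .
\end{equation}
For $t>\calR(\beta)$, choose $\bar w$ with $\frac\beta2\norm{\bar w}^2\le t$ and $R^\star(r^\dagger-\Abu^*\bar w)\le t$. Insert $\norm\xi\le(qt)^{1/q}+\frac\delta\alpha\norm{\Abu^*\epsilon_N}$ into \eqref{eq:combined} and let $t\downarrow\calR(\beta)$ to obtain \eqref{eq:bound1}. For \eqref{eq:bound2}, apply \eqref{eq:combined} to $\bar w-\frac\delta\alpha\epsilon_N$ instead, for which $\xi=\Abu^*\bar w-r^\dagger$.
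\end{proof}

Theorem \ref{thm:bound} is all that the rates require. For completeness, we check that it contains \cite[Thm.~4.3]{BBHR}. In part (ii) of that theorem the noise term carries an extra factor $1+\gamma^{2p/(2-p)}$, which is absent here.

\begin{cor}
\label{cor:param}
Let $1<p<2$ and $\nu=\frac{2p}{2-p}$.
\begin{itemize}
\item[(i)] For all $\gamma_1,\gamma_2>0$, with $G=(\gamma_1^p+\gamma_2^p/\alpha)^{\frac2{2-p}}$,
\[
D_R(\fdan,f^\dagger)\lesssim\gamma_1^{-q}\calR(\alpha\gamma_1^q)+\left(\frac{\delta^q}{\alpha\gamma_2^q}+G\frac{\delta^q}{\alpha^q}\right)R^\star(\Abu^*\epsilon_N)+G\,R(f^\dagger).
\]
\item[(ii)] For all $\gamma>0$,
\[
D_R(\fdan,f^\dagger)\lesssim\gamma^{-q}\calR(\alpha\gamma^q)+\frac{\delta^2}\alpha\norm{\epsilon_N}_{V_N}^2+\gamma^\nu R(f^\dagger).
\]
\end{itemize}
\end{cor}

\begin{proof}
Take $L=R(f^\dagger)$. Since $\nu(1-2/q)=2$, for every $\gamma>0$ we have
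\begin{equation}
\label{eq:mean}
L^{1-\frac2q}t^{\frac2q}=(\gamma^\nu L)^{1-\frac2q}(\gamma^{-q}t)^{\frac2q}\le\gamma^\nu L+\gamma^{-q}t .
\end{equation}
The choice $\bar w=0$ shows that $\calR(\beta)\le R^\star(r^\dagger)=(p-1)L\le L$. Hence $\varphi(\calR(\beta))\le2\gamma^\nu L+2\gamma^{-q}\calR(\beta)$, and (ii) is \eqref{eq:bound2} with $\beta=\alpha\gamma^q$.

For (i), treat the first two terms of \eqref{eq:bound1} in the same way, with $\gamma=\gamma_1$. For the third, \eqref{eq:mean} and $1\le\gamma^{-q}+\gamma^\nu$ give $\varphi(t)\le(2\gamma^{-q}+\gamma^\nu)t+\gamma^\nu L$. Use this with $\gamma=\gamma_2\alpha^{-1/p}$, for which $\gamma^q\alpha^q=\alpha\gamma_2^q$. Both choices of $\gamma$ satisfy $\gamma^\nu\le G$.
\end{proof}

\subsection{Convergence rates for $1<p\le2$}

The hypotheses of \cite{BBHR} are that $R(f^\dagger)\le L$ and that, for all $\beta>0$ and all $N$,
\begin{align}
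\E\calR(\beta)&\le D_1\beta+D_2N^{-Q},\label{eq:H1}\\
\E R^\star(\Abu^*\epsilon_N)&\le D_3N^{-\frac q2},\label{eq:H2}
\end{align}
where $L,Q,D_1,D_2,D_3>0$ are fixed. The parameters $\delta$ and $\alpha$ may depend on $N$, and limits refer to $N\to\infty$.

\begin{thm}[Standard estimate]
\label{thm:standard}
Assume $R(f^\dagger)\le L$, \eqref{eq:H1} and \eqref{eq:H2}, and put $B=D_3^{2/q}L^{(q-2)/q}$. If $\delta^2/N\to0$ and $\delta N^{\frac{3Q}q-\frac12}\to\infty$, then for all large $N$
\begin{equation}
\label{eq:standard}
\E D_R(\fdan,f^\dagger)\lesssim(D_1^2B)^{\frac13}\left(\frac{\delta^2}N\right)^{\frac13}\quad\text{for}\quad\alpha\simeq\left(\frac B{D_1}\right)^{\frac13}\left(\frac{\delta^2}N\right)^{\frac13}.
\end{equation}
If $\delta N^{\frac{3Q}q-\frac12}$ is bounded, then $\E D_R(\fdan,f^\dagger)=O(N^{-2Q/q})$ for $\alpha\simeq N^{-2Q/q}$.
\end{thm}

\begin{proof}
Put $\sigma=\delta/\sqrt N$ and $\beta=D_2N^{-Q}/D_1$, so that $\E\calR(\beta)\le2D_1\beta=2D_2N^{-Q}$. By \eqref{eq:bound1} and Jensen's inequality,
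\[
\E D_R(\fdan,f^\dagger)\lesssim D_1\alpha+\varphi(D_2N^{-Q})+\varphi(D_3\sigma^q/\alpha^q).
\]
If $\sigma/\alpha\to0$, both arguments of $\varphi$ are eventually at most $L$, and then
\begin{equation}
\label{eq:three}
\E D_R(\fdan,f^\dagger)\lesssim D_1\alpha+B\frac{\sigma^2}{\alpha^2}+O(N^{-2Q/q}).
\end{equation}
Note that $\sigma^{2/3}N^{2Q/q}=(\delta N^{3Q/q-1/2})^{2/3}$. In the first regime $\sigma/\alpha=O(\sigma^{1/3})\to0$, the first two terms of \eqref{eq:three} are both $\simeq(D_1^2B\sigma^2)^{1/3}$, and the last is $o(\sigma^{2/3})$. In the second regime $\sigma^2/\alpha^2=O(\alpha)\to0$, and all three terms are $O(\alpha)$.
\end{proof}

\begin{thm}[Alternative estimate]
\label{thm:alternative}
Assume $R(f^\dagger)\le L$ and \eqref{eq:H1}. If $\delta\to0$ and $\delta N^{2Q/q}\to\infty$, then for all large $N$
\begin{equation}
\label{eq:alternative}
\E D_R(\fdan,f^\dagger)\lesssim D_1^{\frac12}\delta\quad\text{for}\quad\alpha\simeq D_1^{-\frac12}\delta .
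\end{equation}
If $\delta N^{2Q/q}$ is bounded, then $\E D_R(\fdan,f^\dagger)=O(N^{-2Q/q})$ for $\alpha\simeq N^{-2Q/q}$.
\end{thm}

\begin{proof}
With the same $\beta$, inequalities \eqref{eq:bound2} and \eqref{eq:noise} and Jensen's inequality give
\[
\E D_R(\fdan,f^\dagger)\lesssim D_1\alpha+\frac{\delta^2}\alpha+O(N^{-2Q/q}).
\]
In the first regime the first two terms are both $\simeq D_1^{1/2}\delta$, and the last is $o(\delta)$. In the second regime all three terms are $O(\alpha)$.
\end{proof}

This completes the proof of the main result of \cite{BBHR}.

\section{Concentration rates under a source condition}
\label{sec:conc}

In \cite{BBHR}, conditions \eqref{eq:H1} and \eqref{eq:H2} are verified for Besov spaces by applying Hoeffding's inequality to each wavelet coefficient. Here both follow from lemma \ref{lem:taylor}.

\subsection{The Taylor estimate applied to independent sums}
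\label{sub:moment}

Since $X$ is separable and reflexive, $X^*$ is separable. Weak and strong measurability in $X^*$ therefore agree, and expectations are Bochner integrals.

\begin{lemma}
\label{lem:moment}
Let $\zeta_1,\dots,\zeta_N$ be i.i.d.~centered random elements of $X^*$ with $\E\norm{\zeta_1}^q<\infty$. Then
\[
\E\norm{\zeta_1+\dots+\zeta_N}^q\lesssim N^{\frac q2}\,\E\norm{\zeta_1}^q .
\]
\end{lemma}

\begin{proof}
By reflexivity, each fixed $r\in X^*$ is a subgradient of $R$ at some $f$. Take $\eta=\zeta_n$ in \eqref{eq:taylor}. The linear term has mean zero, so
\[
\E\norm{r+\zeta_n}^q\le\norm r^q+qC_0\,\E\left[(\norm r+\norm{\zeta_n})^{q-2}\norm{\zeta_n}^2\right].
\]
Put $m_n=(\E\norm{\zeta_1+\dots+\zeta_n}^q)^{1/q}$, $m_0=0$ and $m=\max_{n\le N}m_n$. Integrate in $r$ against the law of $\zeta_1+\dots+\zeta_{n-1}$. The inequalities of H\"older and Minkowski give $m_n^q\le m_{n-1}^q+qC_0(2m)^{q-2}m_1^2$. Summing over $n$ yields $m^q\le NqC_0(2m)^{q-2}m_1^2$, that is, $m^2\lesssim Nm_1^2$.
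\end{proof}

\begin{assumption}
\label{ass:source}
There are positive constants $L_1,L_2,M_q$ such that $R(f^\dagger)\le L_1$, $\E\norm\epsilon_V^q\le M_q$, and
\[
r^\dagger=A_\mu^*w:=\int_UA_u^*w(u)\,\mu(du)\quad\text{for some $w$ with}\quad\norm w_{L^q(U,\mu;V)}\le L_2 .
\]
\end{assumption}

\begin{prop}
\label{prop:conc}
Under assumption \ref{ass:source}, conditions \eqref{eq:H1} and \eqref{eq:H2} hold with
\[
Q=\frac q2,\qquad D_1=L_2^2,\qquad D_2\simeq L_2^q,\qquad D_3\simeq M_q .
\]
\end{prop}

\begin{proof}
In the definition of $\calR$, take $\bar w=(w(u_i))_{i=1}^N$. Then $\E\norm{\bar w}_{V_N}^2\le L_2^2$, and $\Abu^*\bar w-r^\dagger$ is the average of the centered variables $A_{u_i}^*w(u_i)-r^\dagger$. Likewise, $\Abu^*\epsilon_N$ is the average of the centered variables $A_{u_i}^*\epsilon_i$. By assumption \ref{ass:sampling}, their $q$th moments are at most $(2L_2)^q$ and $M_q$, respectively. Apply lemma \ref{lem:moment} to both averages.
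\end{proof}

\subsection{Besov regularizers}

Let $X=B^s_{pp}(\R^d)$ carry the wavelet norm used in \cite{BBHR},
\[
\norm f_X^p=\sum_\lambda c_\lambda|\ip f{\psi_\lambda}|^p,\qquad c_\lambda=2^{|\lambda|d\left(p\left(\frac sd+\frac12\right)-1\right)},
\]
where $(\psi_\lambda)$ is a sufficiently regular orthonormal wavelet basis and $|\lambda|$ is the scale. The coordinates $c_\lambda^{1/p}\ip f{\psi_\lambda}$ identify $X$ isometrically with $\ell^p$, and $X^*$ with $\ell^q$. In this case \eqref{eq:taylor} is immediate. Taylor's formula in each coordinate and H\"older's inequality bound its left-hand side by
\[
\frac{q-1}2\sum_\lambda(|r_\lambda|+|\eta_\lambda|)^{q-2}\eta_\lambda^2\le\frac{q-1}2(\norm r_q+\norm\eta_q)^{q-2}\norm\eta_q^2 .
\]
Our estimates use assumption \ref{ass:convex} only through \eqref{eq:taylor} and reflexivity. They therefore hold for Besov spaces, with $C_0=(q-1)/2$, without any appeal to the modulus of convexity of $\ell^p$.

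\begin{cor}
\label{cor:besov}
Let $X$ be the Besov space above, or any separable $2$-convex space, and let assumption \ref{ass:source} hold. For all large $N$ we have the following estimates, with constants that may also depend on $M_q$.
\begin{itemize}
\item[(1)] Standard estimate: if $\delta^2/N\to0$ and $N\delta\to\infty$, then
\[
\E D_R(\fdan,f^\dagger)\lesssim L_1^{\frac{2-p}{3p}}L_2^{\frac43}\left(\frac{\delta^2}N\right)^{\frac13}\quad\text{for}\quad\alpha\simeq L_1^{\frac{2-p}{3p}}L_2^{-\frac23}\left(\frac{\delta^2}N\right)^{\frac13}.
\]
\item[(2)] Alternative estimate: if $\delta\to0$ and $N\delta\to\infty$, then
\[
\E D_R(\fdan,f^\dagger)\lesssim L_2\delta\quad\text{for}\quad\alpha\simeq L_2^{-1}\delta .
\]
\end{itemize}
If $N\delta$ is bounded, then $\E D_R(\fdan,f^\dagger)=O(N^{-1})$ for $\alpha\simeq N^{-1}$.
\end{cor}

\begin{proof}
Insert proposition \ref{prop:conc} and $L=L_1$ into theorems \ref{thm:standard} and \ref{thm:alternative}, and use $\frac{q-2}q=\frac{2-p}p$.
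\end{proof}

\begin{rem}
Corollary \ref{cor:besov} contains \cite[Cor.~5.6]{BBHR}. There the source element satisfies $\norm w_\infty\le L_2$, all moments of the noise are controlled, and the series $\sum_\lambda c_\lambda^{-q/p}\norm{A\psi_\lambda}_\infty^q$ is required to converge \cite[Assumption 5.3]{BBHR}.
\end{rem}

\section{Random sampling in $\ell^4$}
\label{sec:example}

This section is not part of the proof. It shows that assumption \ref{ass:convex} cannot be dropped, even if $X$ is uniformly convex and uniformly smooth.

Fix $1<p\le2$, and let $X=\ell^4$ and $V=\R$. Let $U$ be the union of the disjoint intervals $I_k=(2^{-k},2^{1-k})$, $k\ge1$, and put $Af=f_k$ on $I_k$. Then $Af$ is bounded and continuous on $U$, and assumption \ref{ass:sampling} holds. The conditions on $R$ in \cite[Assumption 2.2]{BBHR} hold for the weak topology. Let $\epsilon=\pm\frac12$ with equal probabilities, and let
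\[
\mu(I_k)=\mu_k=\frac6{\pi^2k^2}.
\]
Finally, let $f^\dagger\in\ell^4$ be the point at which the gradient of $R$ is $r^\dagger=(\mu_k)_k\in\ell^{4/3}$. Thus $r^\dagger=A_\mu^*w$ with $w\equiv1$.

\begin{prop}
\label{prop:counter}
In this example \eqref{eq:H1} and \eqref{eq:H2} hold with $Q=q/2$. Nevertheless, there is $c>0$ such that
\[
\E D_R(\fdan,f^\dagger)\ge cN^{-\frac56}\qquad\text{for all $N$ and all $\alpha,\delta>0$.}
\]
\end{prop}

\begin{proof}
Let $\bar w=(1,\dots,1)$, so that $\norm{\bar w}_{V_N}=1$. Each of $\Abu^*\bar w-r^\dagger$ and $\Abu^*\epsilon_N$ is an average of $N$ i.i.d.~centered vectors of norm at most $2$ in $\ell^{4/3}$, whose $k$th coordinates have variance at most $\mu_k$. The norm $T$ of such an average satisfies $\E T^{4/3}\le\sum_k(\mu_k/N)^{2/3}$, whence $\E T=O(N^{-1/2})$. McDiarmid's inequality \cite{McDiarmid} states that a function of $N$ independent variables, which changes by at most $b$ when one variable is changed, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Nb^2))$. It applies to $T$ with $b=4/N$. Integrating the tail gives $\E T^q=O(N^{-q/2})$, which proves \eqref{eq:H1} and \eqref{eq:H2}.

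Let $J$ be the set of $k$ for which $I_k$ contains a design point, and let $r_J$ be the restriction of $r^\dagger$ to $J$, extended by zero. Coordinates outside $J$ enter \eqref{eq:min} only through the penalty, so $f=\fdan$ vanishes there. Since $3q/4\ge1$, inequality \eqref{eq:lower} gives
\[
D_R(f,f^\dagger)\ge R(f)-\ip{r_J}f+R^\star(r^\dagger)\ge R^\star(r^\dagger)-R^\star(r_J)\ge\frac1q\norm{r^\dagger}^{q-\frac43}\sum_{k\notin J}\mu_k^{4/3}.
\]
For $k\ge\sqrt N$ we have $\Prob(k\notin J)\ge1-N\mu_k\ge1-6/\pi^2$. The claim follows because $\sum_{k\ge\sqrt N}k^{-8/3}$ is of order $N^{-5/6}$.
\end{proof}

\begin{rem}
For $\delta=N^{-9/10}$, estimates \eqref{eq:standard} and \eqref{eq:alternative} would give the rates $N^{-14/15}$ and $N^{-9/10}$. For $\delta=\alpha=N^{-1}$, both theorems would give the rate $N^{-1}$. If $p<2$, so would both parts of corollary \ref{cor:param}, on taking expectations with $\gamma=\gamma_1=N^{-1/\nu}$ and $\gamma_2=\alpha^{1/p}\gamma_1$. Proposition \ref{prop:counter} contradicts each of these conclusions.
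\end{rem}

\section{Conclusions}

The error bound and the rates of \cite{BBHR} follow from one use of the Fenchel--Young inequality and one Taylor estimate for the conjugate penalty. The same estimate controls the random terms. Consequently, the rates known for Besov penalties hold in every separable $2$-convex space under the classical source condition. Without $2$-convexity they can fail, although proposition \ref{prop:dual} remains valid for all convex penalties.

\appendix

\section{A technical lemma}

The proofs in \cite{BBHR} rest on lemma 4.1 there, which starts from the inequality
\begin{equation}
\label{eq:xr}
\ip{r-\tilde r}{f-\tilde f}\ge c\,\max\{\norm f,\norm{\tilde f}\}^{p-2}\norm{f-\tilde f}^2,\qquad r\in\partial R(f),\quad\tilde r\in\partial R(\tilde f),
\end{equation}
for all $f\ne\tilde f$. For $p=2$ it is used as an equality with $c=1$. The next lemma shows that assumption \ref{ass:convex} covers every space in which that argument is valid.

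\begin{lemma}
\label{lem:necessary}
If \eqref{eq:xr} holds for some $c>0$, then assumption \ref{ass:convex} holds with $K=2/c$.
\end{lemma}

\begin{proof}
For distinct unit vectors $x$ and $y$, put $z=(x+y)/2$ and $e=(x-y)/4$, and choose $r_\pm\in\partial R(z\pm e)$. Then $R(x)\ge R(z+e)+\ip{r_+}e$ and $R(y)\ge R(z-e)-\ip{r_-}e$. Add these inequalities, and use convexity, \eqref{eq:xr} and $\norm{z\pm e}\le1$. This gives
\[
\frac c8\norm{x-y}^2\le\ip{r_+-r_-}e\le\frac2p(1-\norm z^p)\le2(1-\norm z)=2-\norm{x+y}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHM}
Abhishake, T.~Helin and N.~M\"ucke, \emph{Statistical inverse learning problems with random observations}, arXiv:2312.15341.

\bibitem{BCL}
K.~Ball, E.~A.~Carlen and E.~H.~Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. \textbf{115} (1994), 463--482.

\bibitem{BM}
G.~Blanchard and N.~M\"ucke, \emph{Optimal rates for regularization of statistical inverse learning problems}, Found. Comput. Math. \textbf{18} (2018), 971--1013.

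\bibitem{BBHR}
T.~A.~Bubba, M.~Burger, T.~Helin and L.~Ratti, \emph{Convex regularization in statistical inverse learning problems}, arXiv:2102.09526. Numbering and comments refer to the arXiv version.

\bibitem{BHLR}
T.~A.~Bubba, T.~Heikkil\"a, D.~Labate and L.~Ratti, \emph{Regularization with optimal space-time priors}, arXiv:2405.06337.

\bibitem{BR}
T.~A.~Bubba and L.~Ratti, \emph{Shearlet-based regularization in statistical inverse learning with an application to X-ray tomography}, arXiv:2112.12443.

\bibitem{BHK}
M.~Burger, T.~Helin and H.~Kekkonen, \emph{Large noise in variational regularization}, arXiv:1602.00520.

\bibitem{BO}
M.~Burger and S.~Osher, \emph{Convergence rates of convex variational regularization}, Inverse Problems \textbf{20} (2004), 1411--1421.

\bibitem{DGVW}
L.~D\"umbgen, S.~A.~van de Geer, M.~C.~Veraar and J.~A.~Wellner, \emph{Nemirovski's inequalities revisited}, Amer. Math. Monthly \textbf{117} (2010), 138--160.

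\bibitem{Flemming}
J.~Flemming, \emph{Generalized Tikhonov regularization and modern convergence rate theory in Banach spaces}, Shaker Verlag, Aachen, 2012.

\bibitem{Grasmair}
M.~Grasmair, \emph{Variational inequalities and improved convergence rates for Tikhonov regularisation on Banach spaces}, arXiv:1107.2471.

\bibitem{JR}
D.~K.~Joseph and M.~P.~Rajan, \emph{Regularization of statistical inverse problems on non-reflexive Banach spaces}, arXiv:2608.17533.

\bibitem{KST}
S.~M.~Kakade, S.~Shalev-Shwartz and A.~Tewari, \emph{Regularization techniques for learning with matrices}, J. Mach. Learn. Res. \textbf{13} (2012), 1865--1890.

\bibitem{Lindenstrauss}
J.~Lindenstrauss, \emph{On the modulus of smoothness and divergent series in Banach spaces}, Michigan Math. J. \textbf{10} (1963), 241--252.

\bibitem{McDiarmid}
C.~McDiarmid, \emph{On the method of bounded differences}, Surveys in Combinatorics 1989, Cambridge University Press, 1989, pp.~148--188.

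\bibitem{Pinelis}
I.~Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. \textbf{22} (1994), 1679--1706.

\bibitem{RBHR}
A.~Rastogi, T.~A.~Bubba, T.~Helin and L.~Ratti, \emph{Statistical inverse learning and $\ell^1$-regularization}, arXiv:2607.07468.

\bibitem{Sprung}
B.~Sprung, \emph{Upper and lower bounds for the Bregman divergence}, arXiv:1808.00772.

\bibitem{XR}
Z.-B.~Xu and G.~F.~Roach, \emph{Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces}, J. Math. Anal. Appl. \textbf{157} (1991), 189--210.

\end{thebibliography}

\end{document}
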